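# How Much do ReLU CNNs Whiten in the First Layer? A One-Third Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The first layer of a trained Convolutional Neural Network (CNN) has been observed to whiten its input partially, with both true and random labels. The existing explanation uses a linear CNN, in which whitening is incomplete only because training stops early. We ask how much whitening is performed by a *nonlinear* CNN that has finished memorizing its training set. We answer this for a ReLU convolutional layer with global average pooling, when both layers are trained to fit the labels with minimal weight norm. For stationary Gaussian images with $d\times d$ patch covariance $\Sigma$, we prove that as the images and then the training set become large, the filter directions converge to a distribution with density proportional to $(w^T\Sigma w)^{-(d+2)/6}$. This is the *cube root* of the density for a whitening filter bank. The energy profile is a mixture of regularized whitening profiles that whiten, on average, exactly $(d+2)/3$ principal components, whatever the spectrum. The limit does not depend on the convex loss or on the overlap between patches, and it is the same for random labels and for labels given by a noisy teacher.

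## 1 Introduction

CNNs that differ in initialization, width and architecture tend to learn very similar first layers. Chowers and Weiss [4] quantified this with the *energy profile*, which records the sensitivity of the filters to each principal component of the image patches. They found nearly the same profile with true and random labels, and showed that it removes part of the correlation in the input. Maennel et al. [10] found regular profiles in networks trained on random labels, and left their shape unexplained.

To account for these observations, Chowers and Weiss analyzed a linear convolutional layer followed by global average pooling. Their formula for its profile tends to exact whitening as training continues. This suggests that whitening is the endpoint of training, and that real networks stop on the way to it.

In this paper we put a ReLU before the pooling, train the output weights as well, and determine the endpoint selected by weight decay. We show that **the endpoint is itself a partial whitening, and that the whitened fraction is one third**. We obtain the whole distribution of the filters, up to sign. The result holds with high probability for a single training set, simultaneously for all networks of nearly minimal norm, so it also proves consistency across solutions and widths. It requires neither uncorrelated patches nor labels that are uncorrelated with the images.

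## 2 Quantifying Whitening using Filter Distributions

Let the patches have mean zero and positive definite covariance $\Sigma\in\mathbb R^{d\times d}$, where $d\ge2$. Write $u_i$ for the PCA vectors, $\lambda_i^2$ for their variances and $S$ for the unit sphere.

**Definition 2.1.** The *filter distribution* of $w_1,\dots,w_K$ is the probability measure on $S$ given by
$$\hat\nu=\frac{\sum_k|w_k|^2\,\delta_{w_k/|w_k|}}{\sum_k|w_k|^2}.$$
The *normalized energy profile* is $e_i^2=\int(w^Tu_i)^2\,d\hat\nu(w)$.

This is the profile of [4], scaled so that $\sum_ie_i^2=1$. A large bank of filters drawn from $N(0,I)$ has a uniform filter distribution. A large bank drawn from $N(0,\Sigma^{-1})$ whitens the patches. Integrating over the radius shows that its filter distribution has density proportional to
$$(w^T\Sigma w)^{-(d+2)/2}.\tag{1}$$

Between these extremes lies *regularized whitening*, $(\Sigma+\kappa I)^{-1/2}$, whose profile is $e_i^2\propto1/(\lambda_i^2+\kappa)$. It equalizes the components with $\lambda_i^2\gg\kappa$ and applies a common gain to those with $\lambda_i^2\ll\kappa$.

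**Definition 2.2.** The *number of components whitened* at level $\kappa$ is the effective dimension
$$\mathrm{df}(\kappa)=\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i^2+\kappa}.$$

## 3 Is Partial Whitening due to Early Stopping?

With step size $\eta$ and small initialization, the formula of [4] after $t$ steps is $e_i\propto|1-(1-\eta\lambda_i^2)^t|/\lambda_i$. The number of whitened components is set by the training time and eventually reaches $d$.

The linear model cannot tell us whether nonlinear networks behave in this way. It has only $d$ effective parameters, so it cannot memorize. All its filters receive the same update, so the learned part of the bank has rank one. It is also sensitive to overlap. At stride one, the pooled response of a linear filter whose taps sum to zero in each color channel is only a boundary term.

A ReLU changes this. The pooled responses of different filters now span an infinite-dimensional space, and a wide network can fit any labels. It does so using the small differences between the responses of nearby filters. We will see that the size of these differences determines where the filters go.

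## 4 Theory in Simple ReLU CNNs

**Images.** The patches form a random field $p_j=s_j\Sigma^{1/2}g_j$, $j\in\mathbb Z^2$. The field $(g_j)$ is stationary and jointly Gaussian, with $g_j\sim N(0,I_d)$. The contrasts $(s_j)$ are positive, stationary and independent of $(g_j)$, with all moments finite and $\mathbb Es_j^2=1$. Both fields have an arbitrary finite range $R$: values on sets of sites at sup-distance greater than $R$ are independent. An image $x$ consists of the patches in a square of $J$ sites.

This includes independent patches from a Gaussian scale mixture. With $s_j=1$ it includes the overlapping patches, at any stride, of a stationary Gaussian image with finite correlation range.

**Network.** With $\sigma(u)=\max(u,0)$, the output and the weight norm are
$$\hat y(x)=a_0+\sum_{k=1}^Ka_k\,\frac1J\sum_j\sigma(w_k^Tp_j),\qquad\mathcal N=\frac12\sum_{k=1}^K\left(a_k^2+|w_k|^2\right).$$

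**Labels.** Fix teacher filters $w_1^*,\dots,w_l^*$. Let $z(x)$ be the vector of their standardized pooled responses, $J^{-1/2}\sum_j[\sigma(w^{*T}p_j)-\mathbb E\sigma(w^{*T}p_j)]$. The label $y\in\{\pm1\}$ satisfies $\mathbb P(y=1\mid x)=\psi(z(x))$ for a continuous $\psi:\mathbb R^l\to(0,1)$. Random labels are the case $l=0$. The training set consists of $n$ independent pairs $(x_i,y_i)$.

**Loss.** The training loss is $\frac1n\sum_i\ell(y_i\hat y(x_i))$ for a convex $\ell:\mathbb R\to[0,\infty)$. Let
$$\ell^*=\inf_{a_0,\theta}\mathbb E\,\ell\big(y(a_0+\theta^Tz)\big),$$
where $z$ has its Gaussian limit law as $J\to\infty$. This is the best loss attainable without overfitting. For balanced random labels, $\ell^*=\ell(0)$.

**Definition 4.1.** A loss level $\delta$ is *admissible* if $\ell(u_*)\le\delta<\ell^*$ for some $u_*\in\mathbb R$. Let $\mathcal N^*(\delta)$ be the infimum of $\mathcal N$ over networks of any width with training loss at most $\delta$. Such a network is *$\varepsilon$-minimal* if $\mathcal N\le(1+\varepsilon)\mathcal N^*(\delta)$.

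For $\delta=0$, the squared loss gives minimum-norm interpolation and the hinge loss gives the maximum-margin network. Any $\delta\in(0,\ell^*)$ is admissible for the cross-entropy loss. By Carathéodory's theorem, every width $K>n$ gives the same infimum.

We say that an event holds *with high probability* if $\lim_{n\to\infty}\liminf_{J\to\infty}$ of its probability is one.

**Theorem 4.2.** *Let $\nu$ be the probability measure on $S$ with density proportional to*
$$(w^T\Sigma w)^{-(d+2)/6}.\tag{2}$$
*Fix an admissible $\delta$, a number $\varepsilon>0$ and an even continuous $\phi:S\to[-1,1]$. With high probability, $\mathcal N^*(\delta)$ lies between two positive constant multiples of $\sqrt J\,n^{(d+2)/(2d-2)}$, and every $\varepsilon$-minimal network satisfies*
$$\Big|\int\phi\,d\hat\nu-\int\phi\,d\nu\Big|\le C_d\sqrt\varepsilon,\tag{3}$$
*where $C_d$ depends only on $d$.*

*Proof Sketch.* In whitened coordinates, a unit filter $v$ has weight cost $t(v)=|\Sigma^{-1/2}v|$. On a cell of directions of side $h$, the ReLU response differs from a linear function of $v$ by a remainder of size $h^{3/2}$. We show that only these remainders matter for memorization, and that different cells decouple. Cells with $h^{3/2}\propto t$ are therefore interchangeable. Their number is proportional to $\int t^{-2(d-1)/3}$, so the minimal norm depends on an arbitrary cost $t$ only through this integral. Perturbing $t$ shows that the weight is distributed as $t^{-2(d-1)/3}$, which is (2) in the original coordinates. Appendix A contains full proofs of all the results. ∎

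Thus the learned density is the cube root of the whitening density (1). The same holds when the network is trained with a penalty.

**Corollary 4.3.** *Fix $\varepsilon$ and $\phi$ as above, and $\inf\ell<\delta_1<\delta_2<\ell^*$. With high probability the following holds for all $\rho>0$ and $K>n$. Every global minimizer of the training loss plus $\rho\mathcal N$ whose training loss is in $[\delta_1,\delta_2]$ satisfies (3).*

Taking $\phi(w)=(w^Tu_i)^2$ gives the limiting energy profile. The next theorem computes how much it whitens.

**Theorem 4.4.** *Let $\kappa>0$ be a random variable with density proportional to $\kappa^{(d-4)/3}\prod_j(\kappa+\lambda_j^2)^{-1/2}$. The normalized energy profile of $\nu$ is*
$$e_i^2=\frac{3}{2(d-1)}\,\mathbb E\,\frac{\kappa}{\lambda_i^2+\kappa},\tag{4}$$
*and for every spectrum,*
$$\mathbb E\,\mathrm{df}(\kappa)=\frac{d+2}3,\qquad\operatorname{Var}\mathrm{df}(\kappa)\le\frac d2.$$
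*If $\kappa_*$ solves $\mathrm{df}(\kappa_*)=(d+2)/3$, then*
$$\sum_i\Big|e_i^2-\frac3{2(d-1)}\,\frac{\kappa_*}{\lambda_i^2+\kappa_*}\Big|\le\frac{3\sqrt{d/2}}{2(d-1)}.\tag{5}$$

*Proof Sketch.* Writing the power in (2) as a mixture of Gaussians gives (4). The mean and variance follow by integration by parts in $\log\kappa$. ∎

In other words, up to an error of order $d^{-1/2}$, the profile is that of regularized whitening of a third of the components. The formula has no fitted parameter. By (4), $e_i$ is strictly smaller for components with larger $\lambda_i$, while the output variance $\lambda_i^2e_i^2$ is strictly larger. The output is white only if the input already is.

## 5 Comparing Theory to Reported Observations

We have run no experiments, so the comparison is qualitative. Theorems 4.2 and 4.4 reproduce four findings of [4]: different solutions share a profile, the width does not matter, informative and random labels give the same profile, and the strongest components are suppressed without being fully equalized.

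Real profiles also fall at the weakest components, whereas (4) levels off there. The theorems take $n$ large enough to resolve every component. Components that are too weak for the given training set are discarded.

**Proposition 5.1.** *Let $\Sigma=\Sigma'\oplus\zeta^2\Sigma''$, where $\Sigma'$ has size $d'\ge2$ and the teacher filters lie in the first block. Let $\zeta\to0$ before the other two limits. With high probability, the values $e_i^2$ of every $\varepsilon$-minimal network are within $C_d\sqrt\varepsilon$ of formula (4) for $(\Sigma',d')$ on the first block, and of zero on the second.*

For such spectra, the profile rises as the variance decreases and then drops. Peak sensitivity at intermediate components can therefore occur in a fully trained network.

## 6 Related Works

The question, the energy profile and the pooled architecture come from Chowers and Weiss [4]. Maennel et al. [10] proved by symmetry that, for Gaussian inputs and random labels, the *expected* filter covariance has the eigenvectors of the data. Their argument applies to general architectures but does not give the eigenvalues. For our architecture we obtain the eigenvalues, the full distribution and convergence for a single training set.

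Partial whitening was derived by Atick and Redlich [1] from efficient coding under noise. Torralba and Weiss [16] derive it from contrastive learning in CNNs with global average pooling, where the augmentations determine which frequencies are whitened. Our model has neither input noise nor augmentations.

The reduction of weight decay to an $\ell^1$ problem over filters is standard [2, 11], and was developed for pooled CNNs by Ergen and Pilanci [5]. Chizat and Bach [3] connect its maximum-margin solution to gradient flow, under convergence assumptions. The order of growth in Proposition A.4 below is the counterpart of the sharp entropy exponent of Siegel and Xu [13]. Bounds up to constants cannot locate the filters, however. The new ingredient is a comparison between different costs with relative error tending to zero.

Several ideas in the proof have precedents. Power laws for the density of optimal points are classical in quantization [7]. Lifshits and Linde [9] showed that small deviation constants of weighted fractional processes on the line depend on an integral of a power of the weight. Localizing and discarding smoother terms is the usual strategy for Weyl asymptotics. Lemma A.2 adapts Talagrand's small ball argument, as presented in [8]. The passage to random training sets uses Gordon's comparison [6] in the form given in [15], which builds on Stojnic [14].

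## 7 Discussion

In a pooled ReLU CNN, partial whitening is a property of the optimum. The fraction one third comes from the kink of the ReLU, through the exponent $3/2$. The loss, the teacher and the correlations between patches do not affect it.

The results concern networks of nearly minimal norm, and we do not prove that gradient descent finds them. The model has one hidden layer and no hidden biases. The limits are taken in order with $d$ fixed, and we give no rate, so realistic datasets need not be in the asymptotic regime. It remains to be seen how depth and non-elliptical patch statistics change the fraction.

## References

1. J. Atick and A. Redlich. Towards a theory of early visual processing. *Neural Computation*, 1990.
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
3. L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
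4. R. Chowers and Y. Weiss. What do CNNs learn in the first layer and why? A linear systems perspective. arXiv:2206.02454.
5. T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures. *ICLR*, 2021.
6. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
7. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
8. M. Ledoux. Isoperimetry and Gaussian analysis. *Saint-Flour lectures*, Springer, 1996.
9. M. Lifshits and W. Linde. Small deviations of weighted fractional processes and average non-linear approximation. *Trans. AMS*, 2005.
10. H. Maennel et al. What do neural networks learn when trained with random labels? *NeurIPS*, 2020.
11. B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias. *ICLR Workshop*, 2015.
12. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
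13. J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
14. M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
15. C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
16. A. Torralba and Y. Weiss. A theory of contrastive learning with natural images. *ICML*, 2026. arXiv:2607.07470.

## Appendix A: Proofs of the Theorems

Throughout,
$$m=d-1,\qquad q=\frac m{m+3},\qquad\gamma=\frac{2m}3.$$
A *cost* is an even, continuous, positive function $t$ on $S$, and $I(t)=\int_St^{-\gamma}$. The area of $X\subset S$ is $|X|$. Positive constants $c,C$ may change from line to line. A function on a compact set is *smooth* if it has a $C^\infty$ extension to a Euclidean neighborhood.

On a Hilbert space with unit ball $\mathbb B$, let $\xi$ be the centered Gaussian process with $\mathbb E\xi(f)\xi(f')=\langle f,f'\rangle$. The Gaussian width $\mathsf w(T)$ is the supremum of $\mathbb E\max_{T'}\xi$ over finite $T'\subset T$. It is additive under Minkowski sums and unchanged by translation, reflection and closure. We use four standard facts [8, 12].

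- **Concentration.** The maximum $Y$ of $\xi$ over a finite subset of $r\mathbb B$ satisfies $\mathbb Ee^{\alpha(Y-\mathbb EY)}\le e^{\alpha^2r^2/2}$ for all real $\alpha$.
- **Sudakov.** If $T$ contains $N$ points that are $\epsilon$-separated, then $\epsilon\sqrt{\log N}\le C\mathsf w(T)$.
- **Sudakov–Fernique.** For linear $U$, we have $\mathsf w(UT)\le\|U\|\mathsf w(T)$.
- **Šidák.** $\mathbb P(|\xi(f_k)|\le x_k\text{ for all }k)\ge\prod_k\mathbb P(|\xi(f_k)|\le x_k)$.

### A.1 Large Images

Let $\tilde p_j=s_jg_j$. For $v\in S$, define
$$G_x(v)=J^{-1/2}\sum_j\big[\sigma(v^T\tilde p_j)-\mathbb E\sigma(v^T\tilde p_j)\big].$$
The form $\sum_j\operatorname{Cov}(f(\tilde p_0),f'(\tilde p_j))$ is symmetric and positive semidefinite, and is bounded by $(2R+1)^2\|f\|_{L^2}\|f'\|_{L^2}$. It therefore equals $\langle\iota f,\iota f'\rangle$ for a bounded linear map $\iota$ into a Hilbert space $H$. Put $F(v)=\iota\,\sigma(v^T\cdot)$.

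As $J\to\infty$, the process $G_x$ converges in law in $C(S)$ to $\xi(F(\cdot))$. The finite-dimensional distributions converge by the central limit theorem for finitely dependent fields. For tightness, split the sites into $(R+1)^2$ classes of independent patches. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E|G_x(v)-G_x(v')|^k\le C_k|v-v'|^k$ for all $k\ge2$, and Kolmogorov's criterion applies.

We need two properties of $F$. First, for $v_0\in S$ the linear map $L_{v_0}(v)=\iota[\mathbf 1\{v_0^Tp>0\}\,v^Tp]$ satisfies
$$\|F(v)-L_{v_0}(v)\|\le C|v-v_0|^{3/2}.\tag{6}$$
Indeed, let $\alpha$ be the angle between $v$ and $v_0$. In their plane, the two functions of $p$ differ only on a double wedge of angle $\alpha$, and there by at most $\alpha$ times the radius.

Second, let $\Gamma_j=\mathbb Eg_0g_j^T$. Let $\Theta(\rho)=[\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)]/(2\pi)$, the expected product of the ReLUs of two standard Gaussians with correlation $\rho$. Then
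$$\langle F(v),F(v')\rangle=\Theta(v^Tv')+\sum_{0<|j|_\infty\le R}\mathbb E(s_0s_j)\,\Theta(v^T\Gamma_jv')-\text{const}.\tag{7}$$
The function $\Theta$ is $C^\infty$ on $(-1,1)$. Moreover, $|v^T\Gamma_jv'|<1$ unless $v\in\ker(I-\Gamma_j\Gamma_j^T)$. For $j\ne0$ this kernel is a proper subspace. Otherwise $g_0=\Gamma_jg_j$ almost surely, hence $g_0=\Gamma_j^kg_{kj}$ for all $k$, which contradicts the finite range. Let $Z\subset S$ be the union of these finitely many subspaces, intersected with $S$. It is closed and has area zero.

### A.2 Which Features can be Ignored

A *body* is a bounded symmetric convex set $\mathcal A$. Define
$$\omega_{\mathcal A}(b)=\mathsf w(b\mathcal A\cap\mathbb B),\qquad[\mathcal A]=\limsup_{b\to\infty}b^{-q}\omega_{\mathcal A}(b).$$
The function $\omega_{\mathcal A}$ is nondecreasing, vanishes at zero, and is concave by Minkowski additivity. In particular, $\omega_{\mathcal A}(\alpha b)\le\alpha\omega_{\mathcal A}(b)$ for $\alpha\ge1$. A finite-dimensional body has $[\mathcal A]=0$.

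For a bounded map $\Phi$ into a Hilbert space, let $\mathcal A(\Phi)$ be the convex hull of the points $\pm\Phi(v)$. Its function $\omega$ depends only on the kernel $\langle\Phi(v),\Phi(v')\rangle$.

**Lemma A.1.** *If $[\mathcal A],[\mathcal B]<\infty$ and $0<\alpha\le1$, then*
$$\omega_{\mathcal A+\mathcal B}(b)\le(1+\alpha)\,\omega_{\mathcal A}(b)+C\alpha^{-q}[\mathcal B]\,b^q+o(b^q).$$

*Proof.* Let $N(\epsilon)$ be the least number of $\epsilon$-balls centered in $\mathcal B$ that cover $\mathcal B$. For $x\in\mathcal B$,
$$\mathcal B\cap(x+2\epsilon\mathbb B)\subset x+2\epsilon(\epsilon^{-1}\mathcal B\cap\mathbb B).$$
Sudakov's inequality gives $\log N(\epsilon)\le\log N(2\epsilon)+C\omega_{\mathcal B}(1/\epsilon)^2$. Summing over dyadic scales, we get $\log N(\epsilon)\le(C[\mathcal B]^2+o(1))\epsilon^{-2q}$.

Cover $b\mathcal B$ by $N=N(\alpha/b)$ balls of radius $\alpha$ with centers $x_k\in b\mathcal B$. Put $T_k=(x_k+b\mathcal A)\cap(1+\alpha)\mathbb B$, omitting empty sets. Then
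$$b(\mathcal A+\mathcal B)\cap\mathbb B\subset\bigcup_kT_k+(2b\mathcal B\cap\alpha\mathbb B).$$
Since $(T_k-T_k)/2\subset b\mathcal A\cap(1+\alpha)\mathbb B$, we have $\mathsf w(T_k)\le(1+\alpha)\omega_{\mathcal A}(b)$. By concentration, taking the union adds at most $(1+\alpha)\sqrt{2\log N}$. The last summand has width $\alpha\omega_{\mathcal B}(2b/\alpha)$. Adding the three bounds proves the lemma. ∎

**Lemma A.2.** *Let $\Phi$ be bounded on a closed set $X\subset S$, and let $A,r_0>0$. Suppose that for each $v_0\in X$ there is an affine map $L_{v_0}$ with $\|\Phi(v)-L_{v_0}(v)\|\le A|v-v_0|^{3/2}$ whenever $v\in X$ and $|v-v_0|\le r_0$. Then*
$$[\mathcal A(\Phi)]\le C_dA^q|X|^{(1-q)/2}.$$
*In particular, $[\mathcal A(\Phi)]=0$ for smooth $\Phi$.*

*Proof.* By scaling, assume $A=1$. Let $X_k$ be a maximal $2^{-k}$-separated subset of $X$, with $N_k$ points. Then $N_k\le C2^{km}$, and $\limsup_k2^{-km}N_k\le C|X|$ because $X$ is closed. Let $\Phi_k(v)=L_{v_0}(v)$, where $v_0$ is a point of $X_k$ nearest to $v$.

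Fix $k_1$ with $2^{-k_1}\le r_0$. The range of $\Phi_{k_1}$ spans a finite-dimensional space $V$. Projecting out $V$ lowers $\omega$ by at most $\sqrt{\dim V}$, so we may assume
$$\Phi=\sum_{k>k_1}(\Phi_k-\Phi_{k-1}).$$
The $k$th term has norm at most $C2^{-3k/2}$. Its values lie in a union of at most $CN_k$ subspaces of dimension at most $d+1$. Choose an orthonormal basis of each.

Set $x_i=2^{3i/2-|i|}$ for $i\in\mathbb Z$, and fix an integer $k_0$. Consider the event that $|\xi(f)|\le x_{k-k_0}$ for every $k$ and every basis vector $f$ at level $k$. On this event, each $v$ almost surely satisfies $|\xi(\Phi(v))|\le C2^{-3k_0/2}$. By Šidák's inequality, the event has probability at least $e^{-\Lambda}$, where
$$\Lambda=C\sum_kN_k\,\Upsilon(x_{k-k_0}),\qquad\Upsilon(x)=-\log\mathbb P(|N(0,1)|\le x).$$
Since $\sum_{i\in\mathbb Z}2^{im}\Upsilon(x_i)<\infty$, the reverse Fatou lemma gives $\Lambda\le(C|X|+o(1))2^{k_0m}$ as $k_0\to\infty$.

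On the same event, the maximum of $\xi$ over any finite subset of $b\mathcal A(\Phi)\cap\mathbb B$ is at most $Cb2^{-3k_0/2}$. Concentration below the mean therefore forces
$$\omega_{\mathcal A(\Phi)}(b)\le Cb2^{-3k_0/2}+\sqrt{2\Lambda}.$$
Take $2^{k_0}$ within a factor two of $Mb^{2/(m+3)}$. This gives $[\mathcal A(\Phi)]\le C(M^{-3/2}+|X|^{1/2}M^{m/2})$, and we optimize over $M>0$. For smooth $\Phi$, Taylor's theorem allows $A$ to be arbitrarily small. ∎

**Lemma A.3.** *Let $\Phi,\Phi'$ be bounded on a closed set $X\subset S$, with $[\mathcal A(\Phi)]<\infty$. Suppose that either the maps or their kernels differ by a smooth function. Then for every cost $t$,*
$$\omega_{\mathcal A(\Phi/t)}(b)=\omega_{\mathcal A(\Phi'/t)}(b)+o(b^q).$$

*Proof.* Suppose $\Phi-\Phi'$ is smooth. Then $\mathcal B=\mathcal A((\Phi-\Phi')/t)\subset C\mathcal A(\Phi-\Phi')$ has $[\mathcal B]=0$. Each of the two bodies lies in the other plus $\mathcal B$, so Lemma A.1 applies with arbitrarily small $\alpha$.

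Now suppose that the kernel of $\Phi$ minus that of $\Phi'$ is a smooth function $\Delta$. Extend $\Delta$ to a smooth symmetric periodic function and expand it in a real trigonometric basis $(f_k)$:
$$\Delta=\sum_{k,k'}\frac{\Delta_{kk'}}4\big[(f_k+f_{k'})^{\otimes2}-(f_k-f_{k'})^{\otimes2}\big].$$
The coefficients decay faster than every power. Collecting terms by sign expresses $\Delta$ as the kernel of a smooth map $\Phi_+$ into $\ell^2$ minus the kernel of another, $\Phi_-$. Then $\Phi\oplus\Phi_-$ and $\Phi'\oplus\Phi_+$ have the same kernel, and we apply the first case twice. ∎

### A.3 Cutting the Sphere into Interchangeable Cells

Write $\mathcal A_t=\mathcal A(F/t)$ and $\omega_t=\omega_{\mathcal A_t}$.

**Proposition A.4.** *For every cost $t$, we have $cb^q\le\omega_t(b)\le Cb^q$ for large $b$. If $I(t)=I(t')$, then $\omega_t(b)=\omega_{t'}(b)+o(b^q)$.*

*Proof.* The upper bound follows from (6) and Lemma A.2. Fix a small $\eta>0$. Constants in $O(\eta)$ may depend on $t$, $t'$ and the image model, but not on the cells constructed below.

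*Step 1: the cells.* By Vitali's covering theorem, we can choose finitely many disjoint closed caps in an open hemisphere that avoid $Z$ and cover all but area $\eta$ of the hemisphere. We may take each cap to have radius at most $\eta$, with $t$ and $t'$ varying on it by a factor at most $1+\eta$.

On a cap with center $v_0$, use the chart $u\mapsto(v_0+u)/|v_0+u|$, where $u\in v_0^\perp\cong\mathbb R^m$. For a small $\tau>0$ common to all caps, place closed cubes of side
$$h=(\tau\,t(v_0))^{2/3}$$
on a grid of spacing $(1+\eta)h$. The images of the cubes that lie inside the cap are the *cells*.

For small enough $\tau$, the cells are disjoint and cover all but area $O(\eta)$ of the hemisphere. A cell containing $v$ has area $(1+O(\eta))(\tau t(v))^\gamma$. The number of cells is therefore $\tau^{-\gamma}(I(t)/2+O(\eta))$.

Make the same construction for $t'$ with the same $\tau$. Since $I(t)=I(t')$, we can delete cells of total area $O(\eta)$ so that both families have the same number $L$ of cells. The cells now stay fixed as $b\to\infty$. Let $Y$ be the union of the cells for $t$, and let $\omega_{t,Y}$ be the function $\omega$ of $\mathcal A((F/t)|_Y)$.

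*Step 2: the cells decouple.* On $Y\times Y$, all terms of (7) with $j\ne0$ are smooth. So is $\Theta(v^Tv')$ on a product of two different cells, since there $v\ne\pm v'$. By Lemma A.3, at a cost of $o(b^q)$ we may replace $F$ on $Y$ by $v\mapsto\sigma(v^Tg)$, with a separate orthogonal copy of $L^2(g)$, $g\sim N(0,I_d)$, for each cell.

Parametrize a cell $Q$ by $v(u)=w(u)/|w(u)|$, where $w(u)=v_0+u_0+hu$ and $u\in[0,1]^m$. Here $|u_0|+h=O(\eta)$. By Lemma A.3 again, we may subtract a linear map on each cell and use
$$F_Q(v)=\sigma(v^Tg)-\mathbf 1\{(v_0+u_0)^Tg>0\}\,v^Tg.$$

*Step 3: all cells are copies of one model.* Let $z$ be the projection of $g$ on $v_0^\perp$, and let $\beta=(v_0+u_0)^Tg/h$. Then $|w(u)|F_Q(v(u))=h\Psi_u(z,\beta)$, where
$$\Psi_u(z,\beta)=\sigma(\beta+u^Tz)-\mathbf 1\{\beta>0\}(\beta+u^Tz).$$
The pair $(z,\beta)$ has density
$$h(2\pi)^{-d/2}\exp\Big(-\tfrac12\big[|z|^2+(h\beta-u_0^Tz)^2\big]\Big).$$
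Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $(2\pi)^{-d/2}e^{-|z|^2/2}\,dz\,d\beta$.

Any linear combination $f$ of the $\Psi_u$ is positively homogeneous of degree one and vanishes for $|\beta|>\sqrt m|z|$. On its support, the bracket in the exponent equals $(1+O(\eta))|z|^2$. Integrating along each ray gives, uniformly in $f$,
$$\mathbb E\,(hf)^2=(1+O(\eta))\,h^3\|f\|_*^2.$$
In addition, $h^{3/2}/(|w(u)|\,t(v(u)))=(1+O(\eta))\tau$ on every cell.

Let $\mathcal M_L$ be the convex hull of $L$ mutually orthogonal copies of $\{\pm\Psi_u:u\in[0,1]^m\}$, each with the norm $\|\cdot\|_*$. The body generated by the maps $F_Q/t$ lies between $(1\pm O(\eta))\tau U\mathcal M_L$, for a linear map $U$ that preserves norms up to a factor $1+O(\eta)$. Sudakov–Fernique and concavity give
$$\omega_{t,Y}(b)=(1+O(\eta))\,\omega_{\mathcal M_L}(\tau b)+o(b^q).\tag{8}$$
The same formula, with the same $L$ and $\tau$, holds for $t'$ and its cells.

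*Step 4: the rest of the sphere.* Let $X$ be the closure of the part of the hemisphere outside $Y$, so that $|X|=O(\eta)$. The map $F(v)-F(-v)$ is linear and $t$ is even. Hence $\mathcal A_t$ lies in the sum of $\mathcal A((F/t)|_Y)$, $\mathcal A((F/t)|_X)$ and a finite-dimensional body. Apply Lemma A.2 on $X$, and Lemma A.1 with $\alpha=\eta^{(1-q)/2}$. This gives
$$0\le\omega_t(b)-\omega_{t,Y}(b)\le C\eta^{(1-q)^2/2}b^q+o(b^q).$$
The same holds for $t'$. Together with (8),
$$\limsup_{b\to\infty}b^{-q}|\omega_t(b)-\omega_{t'}(b)|\le C\eta^{(1-q)^2/2}.$$
Letting $\eta\to0$ proves the second claim.

*Step 5: the lower bound.* By (8), it suffices to treat $\mathcal M_1$. Fix a nonzero $\chi\in C_c^\infty((0,1)^m)$ whose moments of orders zero and one vanish. Consider the space of functions
$$\mu(u)=\sum_{k\in\{0,\dots,N-1\}^m}\alpha_k\,\chi(Nu-k),$$
and put $f_\mu=\int\Psi_u\,\mu(u)\,du$. For fixed $z$, the function $f_\mu$ has compact support in $\beta$, and $\partial_\beta^2f_\mu$ is the image of $\mu(u)du$ under $u\mapsto-u^Tz$. Plancherel's theorem in $\beta$, followed by integration in $z$, gives
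$$\|f_\mu\|_*^2=c\int_{\mathbb R^m}|\hat\mu(\zeta)|^2|\zeta|^{-m-3}\,d\zeta.$$
The bumps have disjoint supports, so $\|\nabla\mu\|_2=CN\|\mu\|_2$. By Markov's inequality, at least half of $\int|\hat\mu|^2$ comes from $|\zeta|\le C'N$. Therefore
$$\|f_\mu\|_*\ge cN^{-(m+3)/2}\|\mu\|_2\ge cN^{-(m+3)/2}\|\mu\|_1.$$
The closure of $CN^{(m+3)/2}\mathcal M_1$ thus contains the unit ball of a space of dimension $N^m$. That ball has width at least $cN^{m/2}$, which proves $\omega_{\mathcal M_1}(b)\ge cb^q$. ∎

By the two-sided bound, there is $\Lambda\ge2$ with $\omega_t(\Lambda b)\ge2\omega_t(b)$ for large $b$. Concavity then gives $\omega_t((1+\eta)b)\ge(1+\eta/\Lambda)\omega_t(b)$ for $0<\eta\le1$. Consequently, if $I(t)=I(t')$, then for large $b$,
$$\omega_{t'}((1+\eta)b)\ge\omega_t(b)+c\eta b^q.\tag{9}$$

### A.4 From Widths to Minimal Norms

Let $\mathcal C=\{u\in\mathbb R^n:\frac1n\sum_i\ell(y_iu_i)\le\delta\}$. This closed convex set contains $u_*y$. Given $G=(G_1,\dots,G_n)\in C(S)^n$, define
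$$B(t)=\inf\Big\{\sum_k|\mu_k|\,t(v_k):\ a_0\mathbf 1+\sum_k\mu_kG(v_k)\in\mathcal C\Big\},$$
where the infimum is over $a_0$ and finite sums. Equivalently, $B(t)$ is the infimum over $\mathcal C+\mathbb R\mathbf 1$ of the gauge of $\mathcal A(G/t)\subset\mathbb R^n$.

In this subsection we work in the limit $J=\infty$. Thus $G_i=\xi_i(F(\cdot))$ for independent copies $\xi_i$ of $\xi$. Put $b_n=n^{1/(2q)}$, so that $b_n^q=\sqrt n$.

**Proposition A.5.** *With probability tending to one, $cb_n\le B(t)\le Cb_n$. For any two costs,*
$$B(t')/B(t)\to\big(I(t')/I(t)\big)^{-1/\gamma}\quad\text{in probability.}$$

*Proof.* We have $B(\alpha t)=\alpha B(t)$ and $I(\alpha t)=\alpha^{-\gamma}I(t)$, so we may assume $I(t)=I(t')$. We also restrict the directions to a countable dense set containing the whitened teacher directions. This changes neither $\omega_t$ nor the finite-dimensional gauge that defines $B(t)$.

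*Step 1: separating the teacher.* Let $H_0$ be the span of $F$ at the teacher directions. Let $z_i$ be the standard Gaussian vector of values of $\xi_i$ on an orthonormal basis of $H_0$. The map $Af=(\xi_i(f))_{i\le n}$ on $H_0^\perp$ is independent of $(z_i,y_i)_{i\le n}$.

Let $\mathcal A^+$ be the projection of $\mathcal A_t$ on $H_0^\perp$, and let $\mathcal A^-=\mathcal A_t\cap H_0^\perp$. Then
$$\omega_{\mathcal A^\pm}(b)=\omega_t(b)+o(b^q).\tag{10}$$
For the upper bound, $\mathcal A^+$ lies in $\mathcal A_t$ plus a finite-dimensional body, and Lemma A.1 applies. For the lower bound, $H_0\cap\mathbb B\subset C\mathcal A_t$. The projection therefore maps $b\mathcal A_t\cap\mathbb B$ into $(b+C)\mathcal A^-\cap\mathbb B$, which gives $\omega_t(b)\le\omega_{\mathcal A^-}(b+C)+\sqrt{\dim H_0}$. Concavity and $\mathcal A^-\subset\mathcal A^+$ complete the proof of (10).

*Step 2: the teacher's features cannot reach loss $\delta$.* Let $g\sim N(0,I_n)$ be independent of everything else. For $\vartheta=(a_0,\theta,r)$, put $o_i(\vartheta)=a_0+\theta^Tz_i+rg_i$. We claim that with probability tending to one,
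$$\operatorname{dist}(o(\vartheta),\mathcal C)\ge c\sqrt n\,(1+|\vartheta|)\quad\text{for all }\vartheta.\tag{11}$$

Since $\ell(u_*)<\ell^*\le\ell(0)$, convexity gives $\ell\ge\ell_0$, where $\ell_0(u)$ equals $c|u|$ on one half-line and zero on the other. Both labels have positive conditional probability, so $\mathbb E\ell_0(y_1o_1(\vartheta))\ge c|\vartheta|$.

The $M$-Lipschitz functions $\ell_M(u)=\inf_{u'}[\ell(u')+M|u-u'|]$ increase to $\ell$, and dominate $\ell_0$ for large $M$. Jensen's inequality in $g_1$ gives $\mathbb E\ell(y_1o_1(\vartheta))\ge\ell^*$. By compactness, on any fixed ball we have $\mathbb E\ell_M(y_1o_1(\vartheta))>(\ell^*+\delta)/2$ once $M$ is large.

Apply the uniform law of large numbers to $\ell_M$ on a large ball, and to the homogeneous function $\ell_0$ on the unit sphere. With probability tending to one,
$$\frac1n\sum_i\ell_M(y_io_i(\vartheta))-\delta\ge c(1+|\vartheta|)\quad\text{for all }\vartheta.$$
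The left side is at most $Mn^{-1/2}\operatorname{dist}(o(\vartheta),\mathcal C)$. This proves (11).

Let $\tilde{\mathcal C}$ be the closure of $\mathcal C+\{(a_0+\theta^Tz_i)_i:a_0,\theta\}$. Define $D(r)=\operatorname{dist}(rg,\tilde{\mathcal C})$, and let $\bar D(r)$ be its expectation over $g$. The function $\bar D$ is even and convex, hence nondecreasing for $r\ge0$. Also $\bar D(r)\le(r+|u_*|)\sqrt n$. By (11), with probability tending to one,
$$D(r)\ge c\sqrt n(1+r)\quad\text{and}\quad\bar D(r)\ge D(0)\ge c\sqrt n\qquad\text{for all }r\ge0.\tag{12}$$
Finally, $D(r)$ is $r$-Lipschitz in $g$ and $|g|$-Lipschitz in $r$. Gaussian concentration on a finite grid shows that $D-\bar D=o_P(\sqrt n)$ uniformly on bounded intervals.

*Step 3: Gaussian comparison.* We use the following case of the convex Gaussian min-max theorem [15, Theorem 3]. Let $T\subset H_0^\perp$ and $\mathcal K\subset\mathbb R^n$ be nonempty, finite-dimensional, compact and convex, and let $h_{\mathcal K}$ be the support function of $\mathcal K$. Put
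$$P_1=\min_{f\in T}\max_{|u|\le1}\big[u^TAf-h_{\mathcal K}(u)\big],\qquad P_2=\min_{f\in T}\max_{|u|\le1}\big[\|f\|g^Tu-|u|\xi(f)-h_{\mathcal K}(u)\big],$$
where $\xi$ is independent of $g$. Then $\mathbb P(P_1<\alpha)\le2\mathbb P(P_2\le\alpha)$ and $\mathbb P(P_1>\alpha)\le2\mathbb P(P_2\ge\alpha)$ for all $\alpha$.

Here $P_1=\operatorname{dist}(AT,\mathcal K)$. Letting $\alpha\downarrow0$ gives
$$\mathbb P(AT\cap\mathcal K\ne\emptyset)\le2\,\mathbb P\big(\exists f\in T:\operatorname{dist}(\|f\|g,\mathcal K)\le\xi(f)_+\big),\tag{13}$$
$$\mathbb P(AT\cap\mathcal K=\emptyset)\le2\,\mathbb P\big(\forall f\in T:\operatorname{dist}(\|f\|g,\mathcal K)>\xi(f)\big).\tag{14}$$
By taking increasing unions, both bounds extend to closed convex $\mathcal K$ and to multiples of $\mathcal A^\pm$. We apply them conditionally on $(z_i,y_i)_i$.

*Step 4: a criterion for fitting the labels.* Choose $x_1\ge1$ with $\omega_t(x_1b_n)\ge(3+|u_*|)\sqrt n$ for large $n$. For constants $0<r_0\le1\le r_1$ chosen below, define
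$$V_t(x)=n^{-1/2}\max_{r_0\le r\le r_1}\big[r\,\omega_t(xb_n/r)-\bar D(r)\big].$$
We claim that for fixed $x,\epsilon>0$:

- **(a)** If $x\le4x_1$, then $\mathbb P\big(B(t)<xb_n,\ V_t(x)<-\epsilon\big)\to0$.
- **(b)** $\mathbb P\big(B(t)>(x+\epsilon)b_n,\ V_t(x)>\epsilon\big)\to0$, and likewise for $t'$.

For (a), the event $B(t)<xb_n$ implies that $AT$ meets $\tilde{\mathcal C}$, where $T=xb_n\mathcal A^+$. Let $W(r)$ be the supremum of $\xi$ on $T\cap r\mathbb B$. The event on the right of (13) implies $D(r)\le W(r)$ for some $r\ge0$. For fixed $r>0$, concentration and (10) give
$$W(r)=r\,\omega_t(xb_n/r)+o_P(\sqrt n)\le\big(Cx^qr^{1-q}+o_P(1)\big)\sqrt n.$$
The function $W(r)$ is nondecreasing and $W(r)/r$ is nonincreasing. By (12), we can therefore choose $r_0$ small and $r_1$ large, uniformly for $x\le4x_1$, so that $W<D$ outside $[r_0,r_1]$ with probability tending to one. The same monotonicity properties hold for $r\omega_t(xb_n/r)$, so a finite grid makes the displayed approximation uniform on $[r_0,r_1]$. Thus $D(r)\le W(r)$ forces $V_t(x)\ge-o_P(1)$, which proves (a).

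For (b), take $T=xb_n\mathcal A^-$ and
$$\mathcal K=\mathcal C+\{(a_0+\theta^Tz_i)_i:|(a_0,\theta)|\le M\}.$$
By (11), for a large constant $M$, with probability tending to one we have $\operatorname{dist}(rg,\mathcal K)=D(r)$ for all $r\le r_1$. Let $r$ attain the maximum in $V_t(x)$, and suppose $V_t(x)>\epsilon$. Outside an event of vanishing probability, concentration and (10) provide $f\in T\cap r\mathbb B$ with
$$\xi(f)\ge\bar D(r)+\tfrac\epsilon2\sqrt n\ge\bar D(\|f\|)+\tfrac\epsilon2\sqrt n\ge D(\|f\|).$$
By (14), $AT$ then meets $\mathcal K$, again outside an event of vanishing probability. The bounded vector $\theta$ can be realized by teacher filters at cost $O(1)$. Hence $B(t)\le xb_n+O(1)$, which proves (b).

*Step 5: conclusion.* Since $V_t(x_1)\ge2$, (b) gives $B(t)<2x_1b_n$ with probability tending to one. For small $x_0>0$, (12) gives $V_t(x_0)<-c/2$, so (a) gives $B(t)\ge x_0b_n$ with probability tending to one.

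Fix $\eta\in(0,1)$ and consider the finite grid of values $x=x_0(1+\eta)^k\le4x_1$, $k\ge0$. By (9), for large $n$ we have $V_{t'}((1+\eta)x)\ge V_t(x)+c\eta$ on this grid. Apply (a) and (b) with small $\epsilon$. With probability tending to one, at every grid point,
$$B(t)<xb_n\ \Longrightarrow\ B(t')\le(1+2\eta)xb_n.$$
The first grid point above $B(t)/b_n$ gives $B(t')\le(1+2\eta)(1+\eta)B(t)$. Exchanging $t$ and $t'$ completes the proof. ∎

### A.5 Proof of Theorem 4.2

In the Gaussian limit, $G(S)$ spans $\mathbb R^n$ almost surely, because the lower bound in Proposition A.4 shows that $F(S)$ spans an infinite-dimensional space. Spanning is an open condition on $G$. Where it holds, a small uniform change in $G$ changes the gauge of $\mathcal A(G/t)$ by a factor close to one, so $B(t)$ is continuous there.

By Section A.1 and the continuity of $\psi$, the pair $(G,y)$ converges in law as $J\to\infty$. By the portmanteau theorem, spanning and the conclusions of Proposition A.5 hold with high probability for finite images, with $G_i=G_{x_i}$.

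For each nonzero filter of a network, set
$$v_k=\frac{\Sigma^{1/2}w_k}{|\Sigma^{1/2}w_k|},\qquad\mu_k=\frac{a_k|\Sigma^{1/2}w_k|}{\sqrt J},\qquad t_0(v)=|\Sigma^{-1/2}v|.$$
The output is $\sum_k\mu_kG_x(v_k)$ plus a freely adjustable constant, and $|a_k||w_k|=\sqrt J|\mu_k|t_0(v_k)$. Let $P=\sum_k|a_k||w_k|$. Then $P\le\mathcal N$, with equality after rescaling each unit. Hence $\mathcal N^*=\sqrt JB(t_0)$. Since $1/(2q)=(d+2)/(2d-2)$, this proves the claim about the norm.

The map $w\mapsto v=\Sigma^{1/2}w/|\Sigma^{1/2}w|$ on $S$ has Jacobian $\det\Sigma^{1/2}\,|\Sigma^{1/2}w|^{-d}$, and $t_0(v)=|\Sigma^{1/2}w|^{-1}$. Therefore
$$t_0(v)^{-\gamma}\,dv\ \propto\ |\Sigma^{1/2}w|^{\gamma-d}\,dw=(w^T\Sigma w)^{-(d+2)/6}\,dw.$$

We may assume that $\varepsilon$ is small, since otherwise (3) is trivial. Regard $\phi$ as a function of $v$, and put $t_\pm=t_0(1\pm\sqrt\varepsilon\,\phi)$. By Proposition A.5, with high probability $B(t_\pm)/B(t_0)$ is within $\varepsilon$ of
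$$\Big(\int(1\pm\sqrt\varepsilon\,\phi)^{-\gamma}d\nu\Big)^{-1/\gamma}=1\pm\sqrt\varepsilon\int\phi\,d\nu+O_d(\varepsilon).$$

On this event, take any $\varepsilon$-minimal network and let $\tilde\nu=P^{-1}\sum_k|a_k||w_k|\,\delta_{w_k/|w_k|}$. The network is feasible for $B(t_\pm)$, and $\mathcal N^*\le P\le(1+\varepsilon)\mathcal N^*$. So
$$1\pm\sqrt\varepsilon\int\phi\,d\tilde\nu\ \ge\ \frac{B(t_\pm)}{(1+\varepsilon)B(t_0)}\ \ge\ 1\pm\sqrt\varepsilon\int\phi\,d\nu-C_d\varepsilon.$$
The two signs together give (3) for $\tilde\nu$.

Finally, $\sum_k(|a_k|-|w_k|)^2=2(\mathcal N-P)\le2\varepsilon P$. By Cauchy–Schwarz,
$$\sum_k\big||w_k|^2-|a_k||w_k|\big|\le C\sqrt\varepsilon\,P.$$
Thus $\hat\nu$ and $\tilde\nu$ differ by $O(\sqrt\varepsilon)$ in total variation. ∎

### A.6 Proof of Corollary 4.3

The function $\mathcal N^*(\delta)$ is nonincreasing, and it is convex because it equals $\sqrt JB(t_0)$. Fix an admissible $\delta_0<\delta_1$. By Theorem 4.2, $\mathcal N^*(\delta_0)\le C\mathcal N^*(\delta_2)$ with high probability. For $\delta_1\le\delta\le\delta'\le\delta_2$, convexity then gives
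$$\mathcal N^*(\delta)-\mathcal N^*(\delta')\le\frac{\delta'-\delta}{\delta_1-\delta_0}\,\mathcal N^*(\delta_0)\le C(\delta'-\delta)\,\mathcal N^*(\delta').$$
A penalized minimizer with training loss $\delta$ has norm exactly $\mathcal N^*(\delta)$. It is therefore $\varepsilon$-minimal at the next point $\delta'$ of a sufficiently fine fixed grid in $[\delta_1,\delta_2]$. Apply Theorem 4.2 at the finitely many grid points. ∎

### A.7 Proof of Theorem 4.4

Let $a=(d+2)/6$ and $g\sim N(0,I_d)$. In polar coordinates, $e_i^2\propto\mathbb E[(u_i^Tg)^2(g^T\Sigma g)^{-a}]$. Insert $x^{-a}\propto\int_0^\infty\kappa^{-a-1}e^{-x/(2\kappa)}d\kappa$ and evaluate the Gaussian integral:
$$e_i^2\ \propto\ \int_0^\infty\frac\kappa{\kappa+\lambda_i^2}\,\kappa^{-a-1}\prod_j\Big(\frac\kappa{\kappa+\lambda_j^2}\Big)^{1/2}d\kappa.$$
Since $d/2-a-1=(d-4)/3$, this is (4) up to normalization.

The density of $\tau=\log\kappa$ is proportional to $e^{U(\tau)}$, where
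$$U(\tau)=-a\tau-\frac12\sum_j\log(1+\lambda_j^2e^{-\tau}).$$
It decays exponentially at both ends because $0<a<d/2$. With $x_j=\lambda_j^2/(\lambda_j^2+\kappa)$,
$$U'=\tfrac12\mathrm{df}(\kappa)-a,\qquad-U''=\tfrac12\sum_jx_j(1-x_j)\le\tfrac d8.$$
Integration by parts gives $\mathbb EU'=0$ and $\mathbb E(U')^2=-\mathbb EU''$. These are the stated mean and variance bound. The normalization in (4) follows from
$$\sum_i\mathbb E\frac\kappa{\kappa+\lambda_i^2}=d-\frac{d+2}3=\frac{2(d-1)}3.$$

All the ratios $\kappa/(\kappa+\lambda_i^2)$ increase with $\kappa$, so
$$\sum_i\Big|\frac\kappa{\kappa+\lambda_i^2}-\frac{\kappa_*}{\kappa_*+\lambda_i^2}\Big|=|\mathrm{df}(\kappa)-\mathrm{df}(\kappa_*)|.$$
The expectation of the right side is at most $\sqrt{d/2}$, which proves (5). ∎

### A.8 Proof of Proposition 5.1

Assume that $\varepsilon$ is small. Fix $n$, $J$, the labels and the fields $(s_j,g_j)$, none of which depend on $\zeta$. Let $\mathcal N'$ be the minimal norm among networks whose filters lie in the first block. By Section A.5, with high probability $0<\mathcal N'<\infty$ and the centered pooled responses of such filters span $\mathbb R^n$.

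An $\varepsilon$-minimal network has $\mathcal N\le(1+\varepsilon)\mathcal N'$. Delete the second block $w_k''$ of each filter. This changes the outputs by $O(\zeta)$, uniformly over such networks. By spanning, the change can be undone by adjusting $a_0$ and adding $n$ first-block units of total weight norm $O(\zeta)$. The norm of the resulting network is at least $\mathcal N'$ and at most
$$(1+\varepsilon)\mathcal N'-\tfrac12\sum_k|w_k''|^2+O(\zeta).$$
For small $\zeta$, it is therefore $2\varepsilon$-minimal for $\Sigma'$, and $\sum_k|w_k''|^2\le4\varepsilon\mathcal N'$. Its total filter energy is $(1+O(\sqrt\varepsilon))\mathcal N'$ by the last step of Section A.5. The values $e_i^2$ of the two networks thus differ by $O(\varepsilon)$. Theorems 4.2 and 4.4, applied to $\Sigma'$, complete the proof. ∎
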